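\documentclass[12pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{assum}{Assumption}
\newtheorem{defn}{Definition}
\theoremstyle{definition}
\newtheorem{exmp}{Example}

\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\cV}{\mathcal{V}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\tr}{tr}

\title{Reliable Control of Polytopic Interconnected Systems: a Direct
Proof of an LMI Design, with a Corrected Lyapunov Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note gives a short proof of the reliable guaranteed cost design of
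Pujol, Rodellar and Rossell. The setting is theirs: constant polytopic
parameters, linearly bounded interconnections, sector-bounded actuator
failures and control weights $0<R_i<I$. Stability and the cost bound follow
from evaluating their linear matrix inequality (LMI), with one ambiguous
block read as in their derivation, on a single explicit vector. The gains
are unchanged and the bound is at least as sharp. An example shows that
their formula for the Lyapunov function is false in general, and the proof
supplies a correct one.
\textit{MSC-class: 93A14, 93D09, 93D30}
\end{abstract}

\section{Introduction}

A guaranteed cost controller stabilizes an uncertain plant and keeps a
quadratic cost below a known level. It is called reliable if both
properties survive a prescribed class of actuator failures. Yang, Wang and
Soh \cite{YWS} studied the centralized problem with a failure model that
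covers outages and partial degradation. Pujol, Rodellar and Rossell
\cite{PRR} carried this model over to the decentralized control of
polytopic interconnected systems; see also \cite{Puj,PRRP}, and \cite{Mah}
for systems with delays.

The main result of \cite{PRR}, Theorem~3 there, obtains the gains from one
LMI for each subsystem and each vertex of the polytope. The LMI has the
slack-variable form of Apkarian, Tuan and Bernussou \cite{ATB}, which lets
the Lyapunov function depend on the parameter. The proof starts from an
equivalence theorem, established with the projection lemma, two null-space
computations and repeated Schur complements. It then passes through three
more matrix inequalities, numbered (23), (22) and (21) in \cite{PRR},
before reaching the Lyapunov inequality. The passage from (23) to (22) is
not written out, and the last step is referred to the thesis \cite{Puj}.

Our first aim is to replace this whole chain by one identity. On a
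suitable vector, the quadratic form of the LMI \emph{equals} the derivative
of the Lyapunov function, plus the running cost, plus the margins in the
two uncertainty bounds. The theorem follows by summing over the subsystems
and integrating. No projection lemma, Schur complement or intermediate LMI
enters the proof. The proof in \cite{PRR} is the only earlier one we have
seen; we were not able to consult \cite{Puj} or \cite{PRRP}.

Our second aim is to correct the statement, because one of its clauses is
false. In terms of the LMI variables $Y_{i_k}$, the Lyapunov matrices are
given in \cite{PRR} as $\sum_k\alpha_kY_{i_k}^{-1}$. The resulting function
can increase along closed-loop trajectories (Example~\ref{ex1}). We show
that the matrices $(\sum_k\alpha_kY_{i_k})^{-1}$ do work; they are also the
ones suggested by the proof of \cite[Theorem~1]{PRR}. The other conclusions
are proved under the original hypotheses and for the original gains. This
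includes the cost bound with $\sum_k\alpha_kY_{i_k}^{-1}$, which is strict
except at the zero initial state, where both sides vanish. An ambiguous
transposition in the LMI is settled in Section~\ref{sec:lmi}.

The general devices we use are known. Cancelling a slack variable by
multiplying the LMI on both sides is the method of de Oliveira, Bernussou
and Geromel \cite{dOBG}. Reading such an LMI as a quadratic form in the
signals of the system follows de Oliveira and Skelton \cite{dOS}; see also
\cite{Pip}. Discarding nonnegative margins is the easy direction of the
S-procedure \cite{BEFB}. What we add is the vector (\ref{xi}), which deals
with the slack variable, the interconnections and the failures at once.

As for notation, $*$ stands for a block determined by symmetry,
$\col(\cdot)$ stacks its arguments vertically, $\|\cdot\|$ is the Euclidean
norm and $I$ is an identity matrix. As in \cite{PRR}, bold letters are
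functions of the parameter $\alpha$.

\section{Problem statement}

We recall the setting of \cite{PRR}. There are $m$ subsystems, with states
$x_i\in\mathbb{R}^{n_i}$, commanded inputs $u_i\in\mathbb{R}^{s_i}$ and
delivered inputs $u_i^F\in\mathbb{R}^{s_i}$. The closed loop is
\begin{equation}\label{sys}
\left\{\begin{array}{l}
\dot x_i=\bA_ix_i+\bB_iu_i^F+\sum_{j\ne i}G_{ij}\,g_{ij}(t,x_j),
\qquad x_i(0)=x_{i0},\\[1ex]
u_i^F=\Lambda_iu_i+\phi_i(u_i),\qquad u_i=K_ix_i,\qquad i=1,\dots,m.
\end{array}\right.
\end{equation}
The sum is abbreviated to $G_ig_i$, where $G_i$ is the block row of the
constant matrices $G_{ij}$ and $g_i$ is the column of the unknown functions
$g_{ij}$, $j\neq i$. We write $x=\col(x_1,\dots,x_m)$ and $x_0=x(0)$. Our
statements apply to every locally absolutely continuous solution on
$[0,\infty)$, and relations involving derivatives hold for almost every
$t$.

\medskip\noindent\textit{Uncertain model}

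The parameter $\alpha$ is an unknown constant point of the simplex
$\Pi=\{\alpha\in\mathbb{R}^L:\alpha_k\ge0,\ \sum_k\alpha_k=1\}$, and
\begin{equation}\label{poly}
\bA_i=\sum_{k=1}^L\alpha_kA_{i_k},\qquad
\bB_i=\sum_{k=1}^L\alpha_kB_{i_k}.
\end{equation}

\noindent\textit{Interconnection assumptions}

\begin{assum}\label{a1}
The bounds $\|g_{ij}(t,x_j)\|\le\|W_{ij}x_j\|$ hold for all $j\ne i$,
$t\ge0$ and $x_j$, with given constant matrices $W_{ij}$.
\end{assum}

\begin{assum}\label{a2}
Each matrix $W_i=\sum_{j\ne i}W_{ji}^TW_{ji}$ is positive definite.
\end{assum}

Squaring and adding the bounds of Assumption~\ref{a1} gives
\begin{equation}\label{gW}
\sum_{i=1}^m\|g_i\|^2\le\sum_{i=1}^mx_i^TW_ix_i .
\end{equation}

\noindent\textit{Cost function}

For symmetric positive definite weights $Q_i$ and $R_i$, performance is
measured by
\[
J=\int_0^\infty\ell\,dt,\qquad
\ell=\sum_{i=1}^m\big(x_i^TQ_ix_i+(u_i^F)^TR_iu_i^F\big).
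\]

\begin{assum}\label{a3}
Each matrix $S_i=I-R_i$ is positive definite.
\end{assum}

\noindent\textit{Failure model}

Diagonal matrices $\Lambda_i=\diag(\lambda_{ij})>0$ and
$\Gamma_i=\diag(\gamma_{ij})\ge0$ are given. The $j$th component of the
unknown function $\phi_i$ obeys
$|\phi_{ij}(u_{ij})|\le\gamma_{ij}|u_{ij}|$. For instance,
$\gamma_{ij}=\lambda_{ij}$ allows an outage of that actuator. We only use
the consequence
\begin{equation}\label{fail}
\|\phi_i(u_i)\|^2\le\|\Gamma_iu_i\|^2 .
\end{equation}

\noindent\textit{Control objective}

\begin{defn}\label{def}
The laws $u_i=K_ix_i$ form a reliable guaranteed cost control, with
Lyapunov function $\cV=\sum_ix_i^T\bP_ix_i$, $\bP_i>0$, if
\begin{equation}\label{goal}
\dot\cV+\ell<0\qquad\text{whenever }x\ne0
\end{equation}
along the solutions of (\ref{sys}), for every $\alpha\in\Pi$ and all
admissible $g_{ij}$ and $\phi_i$.
\end{defn}

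\section{Main results}

\subsection{Instrumental tools}

The only auxiliary fact is the classical inequality between the harmonic
and arithmetic means of matrices. It serves to compare our cost bound with
that of \cite{PRR}.

\begin{lem}\label{mean}
Let $Y_1,\dots,Y_L$ be symmetric positive definite and $\alpha\in\Pi$. Put
$\bY=\sum_k\alpha_kY_k$ and $\bX=\sum_k\alpha_kY_k^{-1}$. Then
$\bY^{-1}\le\bX$.
\end{lem}

\begin{proof}
Expanding the products shows that
$\bX-\bY^{-1}=\sum_k\alpha_k(Y_k^{-1}-\bY^{-1})Y_k(Y_k^{-1}-\bY^{-1})$, and
each term is positive semidefinite.
\end{proof}

\subsection{LMI characterization}\label{sec:lmi}

The unknowns are symmetric positive definite matrices $Y_{i_k}$ and
matrices $V_i$, $N_i$. Set $\bY_i=\sum_k\alpha_kY_{i_k}$ and
\begin{equation}\label{M}
\bM_i=\begin{pmatrix}
-(V_i+V_i^T)&*&*&*&*&*\\
\bA_iV_i+\bY_i+\hat\bB_iN_i&-\bY_i&*&*&*&*\\
0&\bE_i^T&Q_{11}^i&*&*&*\\
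C_iV_i&0&0&Q_{22}^i&*&*\\
F_iN_i&0&0&0&Q_{33}^i&*\\
V_i&0&0&0&0&-\bY_i
\end{pmatrix},
\end{equation}
where
\begin{gather*}
\hat\bB_i=\bB_i(I+S_i^{-1}R_i)\Lambda_i,\qquad \bE_i=(G_i,\bB_i),\\
C_i=\col(I,I),\qquad F_i=\col(\Lambda_i,\Gamma_i,R_i\Lambda_i),\\
Q_{11}^i=-\diag(I,S_i),\quad
Q_{22}^i=-\diag(Q_i^{-1},W_i^{-1}),\quad
Q_{33}^i=-\diag(R_i^{-1},I,S_i).
\end{gather*}
Let $M_{i_k}$ be the value of $\bM_i$ at the $k$th vertex of $\Pi$. The
hypothesis of \cite[Theorem~3]{PRR} is
\begin{equation}\label{lmi}
M_{i_k}<0,\qquad i=1,\dots,m,\quad k=1,\dots,L.
\end{equation}
A second LMI is listed there, but it is the principal submatrix of
(\ref{lmi}) in block rows 2 and 3, so it adds no condition.

In \cite{PRR}, $F_i$ is printed as a row and appears once with and once
without a transposition sign. Its last block comes from the term
$R_i\Lambda_iK_i$ of \cite[(21)]{PRR}, so the column above is what is
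meant. Transposing the individual blocks as well would give $\Lambda_iR_i$.
This is the same matrix when $R_i$ and $\Lambda_i$ commute, and otherwise
it can make the cost bound false (Example~\ref{ex2}).

The following identity concerns one subsystem, so we drop the index $i$.

\begin{thm}\label{ident}
Under Assumptions~\ref{a2} and \ref{a3}, let $V$ be invertible. For
arbitrary vectors $x$, $g$, $\phi$ of the appropriate sizes, put
\[
p=V^{-1}x,\quad z=\bY^{-1}x,\quad u=Np,\quad a=\Lambda u,\quad
h=S^{-1}Ra,\quad u^F=a+\phi,
\]
and define, with one entry for each block row of $\bM$,
\begin{equation}\label{xi}
\xi=\col\left(p,\ z,\ \begin{pmatrix}g\\ \phi-h\end{pmatrix},\
\begin{pmatrix}Qx\\ Wx\end{pmatrix},\
\begin{pmatrix}Ra\\ \Gamma u\\ h\end{pmatrix},\ z\right).
\end{equation}
Then
\begin{equation}\label{id}
\begin{split}
\xi^T\bM\xi={}&2z^T(\bA x+\bB u^F+Gg)+x^TQx+(u^F)^TRu^F\\
&+\big(x^TWx-\|g\|^2\big)+\big(\|\Gamma u\|^2-\|\phi\|^2\big).
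\end{split}
\end{equation}
\end{thm}

\begin{proof}
We have $Vp=\bY z=x$, $\hat\bB u=\bB(a+h)$ and $Fu=\col(a,\Gamma u,Sh)$.
Counting each block below the diagonal twice, the six block rows of
(\ref{M}) contribute to $\xi^T\bM\xi$ as follows:
\[
\begin{array}{ll}
\text{row 1:}&-2x^Tp,\\[.5ex]
\text{row 2:}&2z^T\big(\bA x+\bB(a+h)\big)+2x^Tp-x^Tz,\\[.5ex]
\text{row 3:}&2z^T\big(Gg+\bB(\phi-h)\big)-\|g\|^2-(\phi-h)^TS(\phi-h),\\[.5ex]
\text{row 4:}&x^TQx+x^TWx,\\[.5ex]
\text{row 5:}&a^TRa+\|\Gamma u\|^2+h^TSh,\\[.5ex]
\text{row 6:}&x^Tz.
\end{array}
\]
In the sum, the terms in $x^Tp$, $x^Tz$ and $z^T\bB h$ cancel. Since
$Sh=Ra$ and $S=I-R$,
\[
a^TRa+h^TSh-(\phi-h)^TS(\phi-h)=a^TRa+2\phi^TRa-\phi^TS\phi
=(u^F)^TRu^F-\|\phi\|^2 .
\]
This gives (\ref{id}).
\end{proof}

\subsection{Stability problem}

Along (\ref{sys}), the first term on the right of (\ref{id}) is the
derivative of $x_i^T\bY_i^{-1}x_i$. We therefore take as Lyapunov function
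\begin{equation}\label{lyap}
\cV=\sum_{i=1}^mx_i^T\bY_i^{-1}x_i .
\end{equation}
The function named in \cite[Theorem~3]{PRR} is instead
\begin{equation}\label{old}
\sum_{i=1}^mx_i^T\bX_ix_i,\qquad \bX_i=\sum_{k=1}^L\alpha_kY_{i_k}^{-1}.
\end{equation}
The two agree at the vertices of $\Pi$, and everywhere if $Y_{i_k}$ does
not depend on $k$. The next example shows that in general the change cannot
be avoided. It plays no part in the proof of the main theorem.

\begin{exmp}\label{ex1}
Take $m=L=2$, with $x_i,u_i,g_{ij}\in\mathbb{R}^2$. For both subsystems let
\[
Y_{i_1}=\begin{pmatrix}1&0\\0&20\end{pmatrix},\qquad
Y_{i_2}=\begin{pmatrix}5&20\\20&120\end{pmatrix},\qquad
A_{i_k}=-Y_{i_k},
\]
\[
B_{i_k}=G_{ij}=W_{ij}=R_i=\tfrac12I,\qquad Q_i=\tfrac14I,\qquad
\Lambda_i=V_i=I,\qquad \Gamma_i=N_i=0 .
\]
Since $Y_{i_2}-Y_{i_1}=(2,10)^T(2,10)$, we have $Y_{i_k}\ge I$ for $k=1,2$.
The $(2,1)$ block of $M_{i_k}$ vanishes, so $M_{i_k}$ is the direct sum of
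its parts in block rows $\{2,3\}$ and $\{1,4,5,6\}$. All its diagonal
blocks are negative definite, and the Schur complements on rows 2 and 1 are
\[
-Y_{i_k}+G_iG_i^T+B_{i_k}S_i^{-1}B_{i_k}^T\le-\tfrac14I,\qquad
-2I+Q_i+W_i+Y_{i_k}^{-1}\le-\tfrac12I .
\]
Thus (\ref{lmi}) holds, and the gains are $K_i=N_iV_i^{-1}=0$. At
$\alpha=(\frac12,\frac12)$,
\[
\bA_i=-\begin{pmatrix}3&10\\10&70\end{pmatrix},\qquad
\bX_i=\frac1{80}\begin{pmatrix}64&-4\\-4&3\end{pmatrix}.
\]
Choose $g_{ij}=0$, $\phi_i=0$, $x_{10}=(1,-1)^T$ and $x_{20}=0$.
Assumptions~\ref{a1}--\ref{a3} hold, and the derivative of (\ref{old}) at
$t=0$ is
\[
2(\bX_1x_{10})^T\bA_1x_{10}=\tfrac{2}{80}\,(68\cdot7-7\cdot60)=\tfrac75>0 .
\]
Hence (\ref{old}) is not a Lyapunov function of the closed loop, and in
particular it violates (\ref{goal}).
\end{exmp}

\subsection{Reliable guaranteed cost control}

We can now prove \cite[Theorem~3]{PRR}, with (\ref{lyap}) as its Lyapunov
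function.

\begin{thm}\label{main}
Let the system (\ref{sys}), (\ref{poly}) satisfy
Assumptions~\ref{a1}--\ref{a3} and the failure bound (\ref{fail}). Suppose
that symmetric positive definite matrices $Y_{i_k}$ and matrices $V_i$,
$N_i$ solve (\ref{lmi}). Then each $V_i$ is invertible, and the gains
\[
K_i=N_iV_i^{-1}
\]
give a reliable guaranteed cost control with Lyapunov function
(\ref{lyap}). For every constant $\alpha\in\Pi$ the closed loop is globally
exponentially stable, and for $x_0\neq0$
\begin{equation}\label{bound}
J<\sum_{i=1}^mx_{i0}^T\Big(\sum_{k=1}^L\alpha_kY_{i_k}\Big)^{-1}x_{i0}
\le\sum_{i=1}^mx_{i0}^T\Big(\sum_{k=1}^L\alpha_kY_{i_k}^{-1}\Big)x_{i0}.
\end{equation}
For $x_0=0$ all three quantities are zero.
\end{thm}

\begin{proof}
The matrix (\ref{M}) is affine in $\alpha$, so
$\bM_i=\sum_k\alpha_kM_{i_k}<0$. Its first block gives $V_i+V_i^T>0$, so
$V_i$ is invertible.

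Along a solution, let $\xi_i$ be the vector (\ref{xi}) built from $x_i$,
$g_i$ and $\phi_i(u_i)$, and add the identities (\ref{id}) over $i$. Their
first lines add up to $\dot\cV+\ell$. Their second lines have a nonnegative
sum, by (\ref{gW}) and (\ref{fail}). Hence
\begin{equation}\label{diss}
\dot\cV+\ell\le\sum_{i=1}^m\xi_i^T\bM_i\xi_i\le0 .
\end{equation}
The last inequality is strict when $x\ne0$, because $\xi_i$ contains
$V_i^{-1}x_i$. This proves (\ref{goal}).

Choose $c>0$ with $c\bY_i^{-1}\le Q_i$ for all $i$. Then
$\dot\cV\le-c\cV$, so $\cV(t)\le e^{-ct}\cV(0)$. This proves exponential
stability, and also that $J=0$ if $x_0=0$. If $x_0\ne0$, then $x(t)\neq0$
for small $t$. Integrating (\ref{diss}) over $[0,\infty)$ and using
$\cV(t)\to0$ therefore gives $J-\cV(0)<0$. This is the first inequality in
(\ref{bound}), and the second is Lemma~\ref{mean}.
\end{proof}

The right-hand side of (\ref{bound}) is the cost bound stated in
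\cite{PRR}. The averaged bound given there follows as well. If the initial
state is random with $\mathcal{E}(x_{i0}x_{i0}^T)=I$ for all $i$, taking
expectations yields
\[
\mathcal{E}(J)<\sum_{i=1}^m\tr\bY_i^{-1}\le\sum_{i=1}^m\tr\bX_i
\le\max_k\sum_{i=1}^m\tr Y_{i_k}^{-1}.
\]

Finally, we check that the other reading of $F_i$ mentioned in
Section~\ref{sec:lmi} has to be excluded.

\begin{exmp}\label{ex2}
Replace the block $R_i\Lambda_i$ of $F_i$ by $\Lambda_iR_i$. Take $L=1$ and
two identical subsystems with one state and two inputs. Omitting indices,
let $A=-6$, $B=0$, $G=0$, $g=0$, $Q=W=0.04$, $Y=10$, $V=\frac53$, $N=KV$
and
\[
R=\begin{pmatrix}0.3&0.2\\0.2&0.3\end{pmatrix},\quad
\Lambda=\diag(1,\tfrac12),\quad \Gamma=\diag(\tfrac14,0),\quad
K=\begin{pmatrix}2\\-2\end{pmatrix}.
\]
The LMI splits as in Example~\ref{ex1}. Its part in rows $\{2,3\}$ is
$-\diag(Y,I,S)<0$. The Schur complement on row 1, divided by $V^2$, is
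\begin{multline*}
-2V^{-1}+Q+W+Y^{-1}
+K^T\big(\Lambda R\Lambda+\Gamma^2+R\Lambda S^{-1}\Lambda R\big)K\\
=-1.2+0.04+0.04+0.1+(0.7+0.25+0.06)=-0.01 .
\end{multline*}
So the modified LMI holds. The admissible failure $\phi(u)=\Gamma u$ gives
$u_i^F=(2.5,-1)^Tx_i$ and $\ell=1.215\|x\|^2$, with $x(t)=e^{-6t}x_0$. Thus
$J=0.10125\|x_0\|^2$, which exceeds the bound $0.1\|x_0\|^2$ whenever
$x_0\ne0$.
\end{exmp}

\section{Conclusions}

For constant polytopic parameters and under the assumptions of \cite{PRR},
the reliable decentralized design of that paper rests on the single
identity (\ref{id}). The identity leads directly from the LMI (\ref{lmi})
to the Lyapunov inequality, and from there to exponential stability and the
cost bound. The gains and the bound of \cite{PRR} are confirmed, the bound
being strict for every nonzero initial state. The formula for the Lyapunov
matrices needs a correction: the inverse of the convex combination of the
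vertex solutions always works, while the convex combination of their
inverses may fail.

\begin{thebibliography}{99}

\bibitem{ATB}
P. Apkarian, H.D. Tuan and J. Bernussou, ``Continuous-time analysis,
eigenstructure assignment and $H_2$ synthesis with enhanced LMI
characterizations'', {\it Proc. 39th IEEE Conference on Decision and
Control}, Sydney, pp. 1489--1494, 2000.

\bibitem{BEFB}
S. Boyd, L. El Ghaoui, E. Feron and V. Balakrishnan, {\it Linear Matrix
Inequalities in System and Control Theory}, SIAM, Philadelphia, 1994.

\bibitem{Mah}
M.S. Mahmoud, ``Decentralized reliable control of interconnected systems
with time-varying delays'', {\it Journal of Optimization Theory and
Applications}, Vol. 143, 2009.

\bibitem{dOBG}
M.C. de Oliveira, J. Bernussou and J.C. Geromel, ``A new discrete-time
robust stability condition'', {\it Systems \& Control Letters}, Vol. 37,
pp. 261--265, 1999.

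\bibitem{dOS}
M.C. de Oliveira and R.E. Skelton, ``Stability tests for constrained linear
systems'', in {\it Perspectives in Robust Control}, Lecture Notes in
Control and Information Sciences, Vol. 268, Springer, pp. 241--257, 2001.

\bibitem{Pip}
G. Pipeleers, B. Demeulenaere, J. Swevers and L. Vandenberghe, ``Extended
LMI characterizations for stability and performance of linear systems'',
{\it Systems \& Control Letters}, Vol. 58, pp. 510--518, 2009.

\bibitem{Puj}
G. Pujol, {\it Contribution on reliable control for uncertain
interconnected systems}, PhD thesis, Technical University of Catalonia,
2004.

\bibitem{PRR}
G. Pujol, J. Rodellar and J.M. Rossell, ``Reliable control for
parameterized interconnected systems using LMI techniques'',
arXiv:math/0611308, 2006.

\bibitem{PRRP}
G. Pujol, J. Rodellar, J.M. Rossell and F. Pozo, ``Decentralised reliable
guaranteed cost control of uncertain systems: an LMI design'', {\it IET
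Control Theory \& Applications}, Vol. 1, 2007.

\bibitem{YWS}
G.-H. Yang, J.L. Wang and Y.C. Soh, ``Reliable guaranteed cost control for
uncertain nonlinear systems'', {\it IEEE Transactions on Automatic
Control}, Vol. 45, No. 11, pp. 2188--2192, 2000.

\end{thebibliography}

\end{document}
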